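\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title[Model Reduction for SLS with Low-Rank Commutators]{Optimal-Order Model Reduction for Dissipative Sectorial Switched Linear Systems with Low-Rank Commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}

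\begin{document}

\begin{abstract}
This work concerns the number of states needed to reproduce the output of a switched linear system (SLS) with $M$ modes to accuracy $\eps$, for all inputs and all switching signals. We assume that the modes are strictly dissipative and sectorial with stiffness ratio $\kappa$, and that the ranges of the input matrices and of the commutators of the modes lie in one space of dimension $w$. The commutators may be large in norm, and the differences of the modes may have full rank. We construct a quadratically stable reduced model with $O(w(\log\kappa\,\log(w\kappa/\eps))^M)$ states, whatever the original dimension. It is obtained, with an a priori error bound, from low-rank approximations to $M$ ordinary Lyapunov equations. For small $\eps$ this order is optimal in the worst case. For symmetric systems we determine the worst-case order as $\eps\to0$ including its leading constant, and we show that state transitions at the switching times cannot improve it.

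The proofs show that a single pass through the modes, started from the inputs and the commutators, controls every switching signal. For every strictly dissipative SLS, this gives explicit solutions of the linear matrix inequalities of balanced truncation, each from $2M$ Lyapunov equations. When the commutators act through the input channels, the resulting reachability Gramian lies below every other one, up to an explicit factor and a small shift.
\end{abstract}
\maketitle

\section{Introduction}

The object of this paper is the \emph{switched linear system} (SLS)
\begin{equation}\label{eq:fom}
\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad x(0)=0,\qquad y(t)=C_{q(t)}x(t),
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and output $y(t)\in\R^p$. The switching signal $q\colon[0,\infty)\to\{1,\dots,M\}$ is external and right continuous, and it has finitely many jumps in bounded intervals. No dwell time is imposed.

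A \emph{reduced-order model} (ROM) of order $r$ is a system
\begin{equation}\label{eq:rom}
\dot{\hat x}=\hat A_q\hat x+\hat B_qu,\qquad \hat x(0)=0,\qquad \hat y=\hat C_q\hat x,\qquad \hat x(t)\in\R^r.
\end{equation}
In the lower bounds we also allow a state transition $\hat x(t^+)=T_{ji}\hat x(t^-)$ at each switch from mode $i$ to mode $j$. This covers mode-dependent projection bases. The ROMs that we construct have no transitions. We say that a ROM has \emph{error at most $\eps$} if
\[
\|y-\hat y\|_{L_2(0,\infty)}\le\eps\|u\|_{L_2(0,\infty)}\qquad\text{for all $u$ and all $q$}.
\]
The standard route to such a guarantee is balanced truncation with solutions $P,Q$ of the \emph{linear matrix inequalities} (LMIs)
\begin{equation}\label{eq:lmi}
A_jP+PA_j^\T+B_jB_j^\T\preceq0,\qquad A_j^\T Q+QA_j+C_j^\T C_j\preceq0,\qquad j=1,\dots,M.
\end{equation}
For large $n$ these are expensive. They are therefore replaced by \emph{generalized Lyapunov equations} (GLEs), whose solutions need not satisfy \eqref{eq:lmi}; see \cite{PGB,MU}. This leaves two questions. Can a guarantee for all switching signals be obtained from inexact solutions of linear matrix equations? And how many states does a given accuracy require?

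Our starting point is a feature shared by the two benchmarks of Manucci and Unger \cite{MU}. The modes of their synthetic example have a commutator of rank two. The differential operators in their Black--Scholes example commute when the boundary conditions are ignored. We answer both questions for dissipative sectorial systems whose commutators have low rank.

\subsection{Main contributions}
Put
\begin{equation}\label{eq:R}
K_{ij}:=A_iA_j-A_jA_i,\qquad R:=\sum_{j}B_jB_j^\T+\sum_{i>j}K_{ij}K_{ij}^\T .
\end{equation}
We normalize a strictly dissipative system so that $A_j+A_j^\T\preceq-2I$, $\|A_j\|\le\kappa$, and $\|B_j\|,\|C_j\|\le1$.

The first contribution holds for every such system. A chain of $M$ Lyapunov equations with right-hand side $R$ describes one pass through the modes in a fixed order. We prove that its solution controls the state under all switching signals. This gives an explicit solution of the LMIs, which is nearly minimal when the commutators act through the input channels (Theorem~\ref{thm:lmi}). It also gives an a priori error bound for Galerkin projection that accounts for truncated Lyapunov solves (Theorem~\ref{thm:gal}).

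Second, suppose that the modes are also sectorial and that $\rank R\le w$. Then error $\eps$ is reached by a quadratically stable ROM of order
\[
O\Big(w\big(\log\kappa\,\log(w\kappa/\eps)\big)^M\Big),
\]
and computing it takes the same order of shifted linear solves (Theorem~\ref{thm:order}). The logarithmic dependence on $\kappa$ matters because, for discretized parabolic equations, $\kappa$ grows like a power of $n$. The order bound extends to exponentially stable low-rank perturbations of such systems, which need not be quadratically stable (Corollary~\ref{cor:pert}).

Third, this order is optimal for small $\eps$. For systems with $A_j=A_j^\T$, $C_j=B_j^\T$, and $\rank R\le w$, the worst-case order of the best ROM is
\[
(1+o(1))\,\frac{w}{M!}\Big(\frac{\mu}{\pi^2}\log\frac1\eps\Big)^M\qquad(\eps\to0),
\]
where $\mu\in[\log\kappa,\log4\kappa]$ is an explicit ratio of elliptic integrals (Theorem~\ref{thm:sharp}). Balanced truncation with our Gramians attains it. The extremal examples have commuting modes and $w$ inputs. In this worst-case sense, each dimension of the commutator range costs no more than one additional input. The linear growth in $w$ persists for a single input and output (Proposition~\ref{prop:siso}).

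\subsection{Literature review and state-of-the-art}
The error bound for balanced truncation under \eqref{eq:lmi} is proved in \cite{PWL}. It does not say how fast the singular values decay. GLE Gramians for SLS were introduced in \cite{PGB}, with an error bound under an assumption implying that they satisfy the LMIs. The authors of \cite{MU} study inexact GLE solutions and propose piecewise balanced reduction, whose error estimate depends on the trajectory; it is used for optimal control in \cite{KMUV}. The bounds of \cite{GPAF} for mode-dependent Gramians require a dwell time. If the differences $A_i-A_j$ have low rank, the SLS can be reduced through a linear envelope system \cite{SU}. Since $K_{ij}$ is also the commutator of $A_i$ and $A_j-A_i$, low-rank differences imply low-rank commutators.

Our construction combines several earlier ideas. Chains of Lyapunov equations were used by Narendra and Balakrishnan \cite{NB} to build a common Lyapunov function for commuting modes. Extensions of the commuting stability criterion require commutators of small norm \cite{OF,ABL}, and \cite{ABL} proceeds by reordering products. Low-rank approximability of GLE solutions is treated in \cite{BB} for low-rank coefficients. Jarlebring, Mele, Palitta, and Ringh \cite{JMPR} consider generalized Sylvester equations with low-rank commutators and add the commutator ranges to the Krylov starting block, as we do in \eqref{eq:R}. Their analysis uses a convergent Neumann series and does not concern switching or LMIs. For general operator equations, \cite{KU} proves algebraic singular value decay and obtains faster decay under commutativity. For one Lyapunov equation, decay estimates through the alternating direction implicit (ADI) iteration and Zolotarev numbers are classical \cite{Pen,BT}. We are not aware of earlier matching upper and lower bounds on the reduced order of SLS with low-rank commutators.

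\subsection{Organization of the manuscript}
Section~\ref{sec:pre} collects assumptions and tools. Section~\ref{sec:sweep} derives the Gramians and the error bound. The order is bounded from above in Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}. Examples follow in Section~\ref{sec:ex}, and two proofs are deferred to the appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\lambda_i$ for the $i$th largest eigenvalue. Logarithms are natural, and $\R_+=[0,\infty)$. Unless stated otherwise, $c$ is a positive constant that may change between occurrences and depends only on $M$ and on the sector constant $\xi$ below.

\section{Preliminaries}\label{sec:pre}

\subsection{Assumptions and balanced truncation}
Throughout, $M\ge2$, $\kappa\ge2$, and $w\ge1$ is an integer.

\begin{assumption}\label{as:diss}
For all $j$, we have $A_j+A_j^\T\preceq-2I$, $\|A_j\|\le\kappa$, $\|B_j\|\le1$, and $\|C_j\|\le1$.
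\end{assumption}

A quadratically stable system takes this form after a change of coordinates and a scaling of time, input, and output. These operations preserve $\rank R$. Assumption~\ref{as:diss} implies
\begin{equation}\label{eq:energy}
2x^\T(A_jx+B_ju)\le-|x|^2+|u|^2,
\end{equation}
so the solutions of \eqref{eq:fom} satisfy $\|x\|_{L_2}\le\|u\|_{L_2}$. The next assumption is first used in Section~\ref{sec:upper}.

\begin{assumption}\label{as:rank}
The numerical range of each $A_j$ lies in the sector $|\operatorname{Im}z|\le\xi|\operatorname{Re}z|$, and $\rank R\le w$.
\end{assumption}

\begin{theorem}[{\cite[Thm.~6 and Lem.~12]{PWL}}]\label{thm:bt}
Let $P,Q\succ0$ satisfy \eqref{eq:lmi} strictly, and put $\sigma_i=\lambda_i(PQ)^{1/2}$. Then balanced truncation to order $r$ gives a quadratically stable ROM with error at most $2\sum_{i>r}\sigma_i$.
\end{theorem}

\subsection{Two tools from approximation theory}
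For $0<a<b$, the Zolotarev numbers are
\[
\zeta_\nu:=\min_{p_1,\dots,p_\nu>0}\ \max_{x\in[a,b]}\ \prod_{i=1}^\nu\Big(\frac{x-p_i}{x+p_i}\Big)^2 .
\]
Let $\mu(t)=\frac\pi2\mathrm K(\sqrt{1-t^2})/\mathrm K(t)$ be the Gr\"otzsch function, where $\mathrm K$ is the complete elliptic integral of the first kind. It is continuous on $(0,1)$ and satisfies $\log(1/t)\le\mu(t)\le\log(4/t)$. We use the classical estimates (see \cite[Sec.~3]{BT})
\begin{equation}\label{eq:zol}
\rho^\nu\le\zeta_\nu\le4\rho^\nu,\qquad \rho:=\exp\big(-\pi^2/\mu(a/b)\big).
\end{equation}
Without an argument, $\mu$ means $\mu(1/\kappa)$.

The second tool bounds a point value by an integral. Its proof is in Appendix~\ref{app:point}.

\begin{lemma}\label{lem:point}
Let $1\le i\le M$ and $f(\tau)=G\e^{\tau_1H_1}\cdots\e^{\tau_iH_i}x$, where $\|H_l\|\le\kappa$ for all $l$. For $0<\eta\le\e^{-2}$ and $\ell=\log(1/\eta)$,
\[
|f(0)|^2\le c\,\kappa^i\ell^{2i}\int_{\R_+^i}|f(\tau)|^2\dd\tau+\eta\|G\|^2|x|^2 .
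\]
\end{lemma}

\section{Gramians from one sweep through the modes}\label{sec:sweep}

In this section only Assumption~\ref{as:diss} is in force.

\subsection{Two chains of Lyapunov equations}
Fix $s\in(0,\frac12]$ and put $F_j:=A_j+sI$. Then $\|F_j\|\le\kappa$ and $\|\e^{tF_j}\|\le\e^{-t/2}$ for $t\ge0$. We define the \emph{sweep Gramian} $X:=X_1$ by
\begin{equation}\label{eq:chainX}
X_{M+1}=0,\qquad F_jX_j+X_jF_j^\T+X_{j+1}+R=0,\qquad j=M,\dots,1 .
\end{equation}
For a matrix $Y\succeq0$, we define $Z:=Z_M$ by
\begin{equation}\label{eq:chainZ}
Z_0=Y,\qquad F_j^\T Z_j+Z_jF_j+Z_{j-1}=0,\qquad j=1,\dots,M .
\end{equation}
Write $\cS_j(H):=\int_0^\infty\e^{tF_j}H\e^{tF_j^\T}\dd t$, $E_i(\tau):=\e^{\tau_1F_1}\cdots\e^{\tau_iF_i}$, and $E:=E_M$. Then
\begin{equation}\label{eq:int}
X=\sum_{i=1}^M\cS_1\cdots\cS_i(R)=\sum_{i=1}^M\int_{\R_+^i}E_iRE_i^\T\dd\tau,\qquad
Z=\int_{\R_+^M}E^\T YE\dd\tau .
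\end{equation}
Lemma~\ref{lem:point} with $G=Y^{1/2}$ gives
\begin{equation}\label{eq:YZ}
Y\preceq c\,\kappa^M\ell^{2M}Z+\eta\|Y\|I .
\end{equation}

The following lemma is the central estimate. Although $Z$ is built from one ordering of the modes, it is an approximate Lyapunov matrix for all of them. The defect is measured by the single number $\tr(YX)$.

\begin{lemma}\label{lem:key}
For all $j$, $x\in\R^n$, and $u\in\R^m$,
\begin{equation}\label{eq:key}
2x^\T Z(A_jx+B_ju)\le-s\,x^\T Zx+\frac{4M^2}{s}\tr(YX)\,\big(|x|^2+|u|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta^2=\tr(YX)$. Define $J\colon\R^n\to L_2(\R_+^M;\R^n)$ by $(Jx)(\tau)=Y^{1/2}E(\tau)x$, so that $Z=J^*J$. Let $\varphi_i(\tau_1,\dots,\tau_i)$ be the Frobenius norm of $Y^{1/2}E_i(\tau)R^{1/2}$. By \eqref{eq:int}, $\|\varphi_i\|_{L_2}\le\delta$. Since $B_jB_j^\T\preceq R$, we have $\|JB_ju\|_{L_2}\le\delta|u|$.

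We move $F_j$ from the right of $E(\tau)$ to its $j$th factor, using
\[
\e^{tF_i}F_j-F_j\e^{tF_i}=\int_0^t\e^{\sigma F_i}K_{ij}\e^{(t-\sigma)F_i}\dd\sigma .
\]
This gives $EF_j=\partial E/\partial\tau_j+\sum_{i>j}N_i$, where
\[
N_i(\tau)=\int_0^{\tau_i}E_i(\tau_1,\dots,\tau_{i-1},\sigma)\,K_{ij}\,\e^{(\tau_i-\sigma)F_i}\e^{\tau_{i+1}F_{i+1}}\cdots\e^{\tau_MF_M}\dd\sigma .
\]
To the left of $K_{ij}$ stands an ordered product, which is accounted for in $X$. The factors to its right need only be bounded. As $K_{ij}K_{ij}^\T\preceq R$,
\[
|Y^{1/2}N_i(\tau)x|\le|x|\,\e^{-(\tau_{i+1}+\dots+\tau_M)/2}\int_0^{\tau_i}\varphi_i(\tau_1,\dots,\tau_{i-1},\sigma)\,\e^{-(\tau_i-\sigma)/2}\dd\sigma .
\]
Young's convolution inequality in the variable $\tau_i$ yields $\|Y^{1/2}N_ix\|_{L_2}\le2\delta|x|$. Moreover, since $E$ decays at infinity,
\[
2\Big\langle Jx,\frac{\partial(Jx)}{\partial\tau_j}\Big\rangle=\int_{\R_+^M}\frac{\partial}{\partial\tau_j}|(Jx)(\tau)|^2\dd\tau\le0 .
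\]
Let $a=\|Jx\|_{L_2}$ and $g=\delta(2(M-1)|x|+|u|)$. With $A_j=F_j-sI$, these estimates give
\[
2\langle Jx,J(A_jx+B_ju)\rangle\le-2sa^2+2ag\le-sa^2+g^2/s .
\]
Finally, $g^2\le4M^2\delta^2(|x|^2+|u|^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{An explicit solution of the LMIs}
By \eqref{eq:energy}, the identity matrix solves the LMIs, but its singular values do not decay. We need a solution that is small wherever $X$ is small.

\begin{theorem}[LMI Gramians from Lyapunov equations]\label{thm:lmi}
Suppose Assumption~\ref{as:diss} holds. Let $0<\eta\le\e^{-2}$ and $\ell=\log(1/\eta)$. Solve \eqref{eq:chainZ} with $Y=(X+\eta I)^{-1}$, and put
\[
d_\eta:=1+\tr(YX),\qquad P_\eta:=2\Big(I+\frac{s}{4M^2d_\eta}Z\Big)^{-1}.
\]
\begin{enumerate}
\item[(i)] $A_jP_\eta+P_\eta A_j^\T+B_jB_j^\T\prec0$ for all $j$.
\item[(ii)] $P_\eta\preceq c\,s^{-1}\kappa^M\ell^{2M}d_\eta\,(X+\eta I)$.
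\item[(iii)] Suppose that $R\preceq\beta\sum_jB_jB_j^\T$ for some $\beta\ge1$, and take $s=1/\ell$. Then every solution $P'\succeq0$ of the first set of LMIs in \eqref{eq:lmi} satisfies
\[
P_\eta\preceq c\,\beta\,\kappa^{M+1}\ell^{3M+3}d_\eta\,(P'+\eta I).
\]
\end{enumerate}
\end{theorem}

The number $d_\eta-1$ is the effective rank of $X$ at level $\eta$. A constant $\beta$ as in (iii) exists exactly when the commutator ranges lie in $\sum_j\range B_j$. Applied to $(A_j^\T,C_j^\T)$, the theorem produces the observability Gramian.

\begin{proof}
(i) Multiply \eqref{eq:key} by $s/(4M^2d_\eta)$ and add \eqref{eq:energy}. As $\tr(YX)<d_\eta$, we obtain
\begin{equation}\label{eq:storage}
2x^\T P_\eta^{-1}(A_jx+B_ju)<|u|^2\qquad\text{for }(x,u)\ne0 .
\end{equation}
Now take $x=P_\eta v$ and $u=B_j^\T v$ with $v\neq0$.

(ii) Since $\eta\|Y\|\le1$, \eqref{eq:YZ} gives
\[
Y\preceq c\,\kappa^M\ell^{2M}(Z+I)\preceq c\,s^{-1}\kappa^M\ell^{2M}d_\eta P_\eta^{-1}.
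\]
Inverting proves the claim.

(iii) Integrating the LMIs for $P'$ shows
\[
\e^{tA_j}P'\e^{tA_j^\T}\preceq P'\quad(t\ge0),\qquad \int_0^\infty\e^{tA_j}B_jB_j^\T\e^{tA_j^\T}\dd t\preceq P' .
\]
Put $P''=P'+\eta I$. Lemma~\ref{lem:point}, applied to $f(t)=B_j^\T\e^{tA_j^\T}x$, gives $B_jB_j^\T\preceq c\kappa\ell^2P''$. Hence $R\preceq c\beta\kappa\ell^2P''$. For $0\le t\le\ell$ we have $\e^{tF_j}P''\e^{tF_j^\T}\preceq\e^2P''$. The part of the $i$th integral for $X$ in \eqref{eq:int} taken over $[0,\ell]^i$ is therefore at most $c\beta\kappa\ell^{M+2}P''$. The remaining part has norm at most $M\e^{-\ell}\|R\|\le M^2\beta\eta$. Thus $X+\eta I\preceq c\beta\kappa\ell^{M+2}P''$, and (ii) completes the proof.
\end{proof}

\subsection{Error certification}
The second chain need not be solved if one is content with a Galerkin projection.

\begin{theorem}[A priori error bound]\label{thm:gal}
Suppose Assumption~\ref{as:diss} holds. Let $0\preceq\tilde X\preceq X$ with $\tr(X-\tilde X)\le\eta$, where $0<\eta\le\e^{-2}$. Let the columns of $V$ be an orthonormal basis of $\range\tilde X$. Then the ROM $(V^\T A_jV,V^\T B_j,C_jV)$ is quadratically stable, and for all $q$ and $u$,
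\begin{equation}\label{eq:gal}
\|y-\hat y\|_{L_2}\le\|x-V\hat x\|_{L_2}\le c\,s^{-1}\kappa^{M/2+1}\log^M(1/\eta)\sqrt\eta\;\|u\|_{L_2}.
\end{equation}
\end{theorem}

\begin{proof}
The reduced modes satisfy $\hat A_j+\hat A_j^\T\preceq-2I$, which gives stability. Take $Y=I-VV^\T$. Then $\tr(YX)=\tr(Y(X-\tilde X))\le\eta$. We integrate \eqref{eq:key} along a solution and use $\|x\|_{L_2}\le\|u\|_{L_2}$ to get
\[
\int_0^\infty x^\T Zx\dd t\le8M^2s^{-2}\eta\|u\|_{L_2}^2 .
\]
By \eqref{eq:YZ}, it follows that $\|Yx\|_{L_2}\le cs^{-1}\kappa^{M/2}\log^M(1/\eta)\sqrt\eta\,\|u\|_{L_2}$. The difference $z=V^\T x-\hat x$ solves $\dot z=\hat A_qz+V^\T A_qYx$ with $z(0)=0$. Hence $\|z\|_{L_2}\le\kappa\|Yx\|_{L_2}$. The claim follows from $x-V\hat x=Yx+Vz$ and $\|C_j\|\le1$.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:energy} and \eqref{eq:key} are affine in $(A_j,B_j)$. The same $V$ and the same bound therefore serve for any number of modes in the convex hull of the $M$ given ones.
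\end{remark}

\section{Reduced models of polylogarithmic order}\label{sec:upper}

In this section Assumptions~\ref{as:diss} and~\ref{as:rank} hold, except where Corollary~\ref{cor:pert} says otherwise.

\subsection{Low-rank approximation of the sweep Gramian}
Choose shifts $p_1,\dots,p_\nu>0$ and a number $0<\theta\le\frac12$ such that
\begin{equation}\label{eq:filter}
\|b(F_j)\|\le\theta\quad\text{for all }j,\qquad b(z):=\prod_{i=1}^\nu\frac{z+p_i}{z-p_i}.
\end{equation}
This is possible with
\begin{equation}\label{eq:nu}
\theta=\tfrac12,\qquad\nu\le c\log\kappa .
\end{equation}
Indeed, a point $z$ in the numerical range of $F_j$ satisfies $\operatorname{Re}z\le-\frac12$, $|z|\le\kappa$, and $|\operatorname{Im}z|\le2\xi|\operatorname{Re}z|$. For every $p>0$,
\[
\Big|\frac{z+p}{z-p}\Big|^2=1-\frac{4p|\operatorname{Re}z|}{|z-p|^2}\le1 .
\]
If $p$ is within a factor two of $|z|$, this is bounded away from one in terms of $\xi$. We take the shifts $2^l$ for $-1\le l\le\log_2\kappa$ and repeat each of them a number of times depending only on $\xi$. Then \eqref{eq:nu} follows from the Crouzeix--Palencia theorem \cite{CP}, which bounds $\|b(F_j)\|$ by $1+\sqrt2$ times the maximum of $|b|$ on the numerical range.

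\begin{proposition}\label{prop:rank}
Suppose \eqref{eq:filter} holds. For each integer $D\ge1$ there is a matrix $0\preceq\tilde X_D\preceq X$ with
\[
\rank\tilde X_D\le r_D:=w\sum_{i=1}^M\nu^i\binom{D+i-1}{i},\qquad
\tr(X-\tilde X_D)\le c\,w\kappa^4D^M\theta^{2D}.
\]
Given a factor of $R$ with $w$ columns, a factor of $\tilde X_D$ is obtained from at most $Mr_D$ linear solves with the matrices $F_j-p_iI$.
\end{proposition}

\begin{proof}
For $p>0$ and $\Theta=(F_j+pI)(F_j-pI)^{-1}$, the Lyapunov equation for $\cS_j(H)$ is equivalent to the ADI identity
\[
\cS_j(H)=2p(F_j-pI)^{-1}H(F_j-pI)^{-\T}+\Theta\,\cS_j(H)\,\Theta^\T .
\]
Applying it for $p_1,\dots,p_\nu$ in turn gives
\[
\cS_j(H)=\cS_{j,0}(H)+b(F_j)\,\cS_j(H)\,b(F_j)^\T,
\]
where $\cS_{j,0}(H)$ is a sum of $\nu$ terms $GHG^\T$ with $G$ independent of $H$. Consequently,
\[
\cS_j=\sum_{a\ge0}\cS_{j,a},\qquad\cS_{j,a}(H):=b(F_j)^a\,\cS_{j,0}(H)\,\big(b(F_j)^a\big)^\T .
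\]
For $H\succeq0$ we have $\tr\cS_{j,0}(H)\le\tr\cS_j(H)\le\tr H$. Thus $\cS_{j,a}$ preserves semidefiniteness, multiplies the rank by at most $\nu$, and multiplies the trace by at most $\theta^{2a}$. We insert these series in \eqref{eq:int} and keep
\[
\tilde X_D:=\sum_{i=1}^M\ \sum_{a_1+\dots+a_i<D}\cS_{1,a_1}\cdots\cS_{i,a_i}(R).
\]
Counting the indices gives the rank bound. The omitted terms have total trace at most $M\tr R\,\sum_{k\ge D}(k+1)^{M-1}\theta^{2k}$. Since $\tr R\le w\|R\|\le cw\kappa^4$ and $\theta\le\frac12$, the trace bound follows.

For the cost, note that $\Theta v=v+2p(F_j-pI)^{-1}v$. Each new column therefore takes one solve. The $i$th sum is built in $i\le M$ stages, none of which has more columns than the last.
\end{proof}

\subsection{Order and cost of the reduced model}

\begin{theorem}[Polylogarithmic order]\label{thm:order}
Suppose Assumptions~\ref{as:diss} and~\ref{as:rank} hold, and let $0<\eps\le1$. There is a quadratically stable Galerkin ROM with $\|x-V\hat x\|_{L_2}\le\eps\|u\|_{L_2}$ for all $q$ and $u$, whose order is at most
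\begin{equation}\label{eq:order}
\bar r=c\,w\big(\log\kappa\,\log(w\kappa/\eps)\big)^M .
\end{equation}
In particular, its error is at most $\eps$. Given a factor of $R$ with $w$ columns, a spanning set for $\range V$ is computed with at most $M\bar r$ shifted linear solves.
\end{theorem}

\begin{proof}
Take $s=\frac12$ and shifts as in \eqref{eq:nu}. Apply Theorem~\ref{thm:gal} to $\tilde X_D$ with $\eta=cw\kappa^4D^M4^{-D}$. If $D$ is a sufficiently large multiple of $\log(w\kappa/\eps)$, then $\eta\le\e^{-2}$ and the factor in \eqref{eq:gal} is at most $\eps$. Finally, $r_D\le cw(\nu D)^M$.
\end{proof}

For modes of fixed bandwidth, $V$ and the reduced state matrices thus take $O(n\bar r^2)$ arithmetic operations. The truncation level $D$ is known in advance, and no estimate of the smallest singular value of a Lyapunov operator is required.

Dissipativity is only needed up to a term of low rank.

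\begin{corollary}\label{cor:pert}
Let $A_j=A_j'+UH_j$ with $U\in\R^{n\times w}$, $\|U\|\le1$, and $\|H_j\|\le\kappa$, where $(A_j',B_j,C_j)$ satisfies Assumptions~\ref{as:diss} and~\ref{as:rank}. Suppose that the transition matrices of $\dot x=A_qx$ satisfy $\|\Phi_q(t,t')\|\le\kappa\e^{-(t-t')/\kappa}$ for all $q$ and $t\ge t'$. Then, for $0<\eps\le1$, there is a Galerkin ROM with error at most $\eps$ and order bounded as in \eqref{eq:order} that is exponentially stable, uniformly in $q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:order} to the modes $A_j'$ with input matrices $[B_j,U]$, scaled by $1/\sqrt2$. This gives $V$ such that the unscaled input-to-state map $\Gamma$ and its reduced counterpart $\hat\Gamma$, lifted by $V$, differ in norm by at most $\eps':=\eps/(8\kappa^6)$. By causality, this also holds on every finite interval. All norms below are $L_2$ norms on such an interval.

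Let $z=V\hat x$, where $\hat x$ solves the Galerkin projection of \eqref{eq:fom} with an arbitrary initial value $\hat x_0$. Then $z=f+\hat\Gamma(u,H_qz)$, where $f$ is a free response of the dissipative ROM, so $\|f\|\le|\hat x_0|$. Put $\tilde x=\Gamma(u,H_qz)$. Then
\[
\|z-\tilde x\|\le|\hat x_0|+\eps'(\|u\|+\kappa\|z\|),\qquad
\dot{\tilde x}=A_q\tilde x+B_qu+UH_q(z-\tilde x).
\]
The stability hypothesis gives $\|x\|\le\kappa^2\|u\|$ and $\|\tilde x-x\|\le\kappa^3\|z-\tilde x\|$. Hence
\[
\|z-x\|\le2\kappa^3\big(|\hat x_0|+2\kappa^3\eps'\|u\|+\kappa\eps'\|z-x\|\big).
\]
As $2\kappa^4\eps'\le\frac12$, we get $\|z-x\|\le4\kappa^3|\hat x_0|+\eps\|u\|$. For $\hat x_0=0$ this is the error bound. For $u=0$ it bounds the $L_2$ norm of every free response, uniformly in $q$ and thus in the initial time. For bounded coefficients, this implies uniform exponential stability by Datko's theorem \cite{Dat}.
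\end{proof}

\subsection{Accuracy of balanced truncation}
Up to polynomial factors, the Galerkin bound at level $D$ is $\theta^D$. Balancing improves this to $\theta^{2D}$, which is needed for the sharp constant.

\begin{theorem}\label{thm:tail}
Suppose Assumptions~\ref{as:diss} and~\ref{as:rank} hold for the system and for its transpose $(A_j^\T,C_j^\T,B_j^\T)$, and let \eqref{eq:filter} hold. Then there are $P,Q\succ0$ that satisfy \eqref{eq:lmi} strictly and for which
\begin{equation}\label{eq:tail}
2\sum_{i>2r_D}\sigma_i\le\big(w\kappa\nu\ell_D/s\big)^c\,\theta^{2D},\qquad\ell_D:=2D\log(1/\theta),
\end{equation}
for all $D\ge2$. If $A_j=A_j^\T$ and $C_j=B_j^\T$, then $2r_D$ can be replaced by $r_D$.
\end{theorem}

\begin{proof}
Put $\eta_D=\theta^{2D}$ and $h_D=w\kappa\nu\ell_D/s$. Note that $\eta_D\le\e^{-2}$ and $\ell_D\ge D$. Choose weights $\omega_D\ge D^{-2}$, $2\le D\le n+1$, with sum one, and define
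\[
P^{-1}:=\sum_{D=2}^{n+1}\omega_DP_{\eta_D}^{-1}.
\]
Inequality \eqref{eq:storage} is preserved under convex combinations, so $P$ satisfies the strict LMIs. Also $P\preceq D^2P_{\eta_D}$. Proposition~\ref{prop:rank} shows
\[
\sum_{i>r_D}\lambda_i(X)\le h_D^c\,\eta_D,\qquad
d_{\eta_D}\le1+r_D+\eta_D^{-1}\sum_{i>r_D}\lambda_i(X)\le h_D^c .
\]
Theorem~\ref{thm:lmi}(ii) now gives $\lambda_{r_D+1}(P)\le h_D^c\eta_D$. This holds for all $D\ge2$ if eigenvalues of index above $n$ are read as zero, because $r_D\ge D$.

We construct $Q$ in the same way from the transposed system. The singular value inequality for the product $Q^{1/2}P^{1/2}$ yields
\[
\sigma_{2r_D+1}\le\lambda_{r_D+1}(P)^{1/2}\lambda_{r_D+1}(Q)^{1/2}\le h_D^c\eta_D .
\]
Therefore $\sum_{i>2r_D}\sigma_i\le\sum_{k\ge D}2r_{k+1}h_k^c\eta_k$. Since $r_{k+1}\le h_k^c$, $h_k=(k/D)h_D$, and $\eta_k\le4^{D-k}\eta_D$, this proves \eqref{eq:tail}. In the symmetric case we take $Q=P$, and then $\sigma_i=\lambda_i(P)$.
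\end{proof}

The solution of \eqref{eq:chainZ} is linear in $Y$. The matrix $P$ above is thus still obtained from $2M$ Lyapunov equations. The right-hand sides in the second chain have full rank, so we make no claim of linear cost for these Gramians.

\section{The optimal order}\label{sec:lower}

Consider all systems, of any dimension, that satisfy Assumption~\ref{as:diss} together with
\begin{equation}\label{eq:class}
A_j=A_j^\T,\qquad C_j=B_j^\T,\qquad\rank R\le w .
\end{equation}
Let $r(\eps)$ be the least $r$ such that each of them has a ROM of order at most $r$ and error at most $\eps$. State transitions are allowed, and the ROM need not be a projection.

\begin{theorem}[Optimal order]\label{thm:sharp}
For $L:=\log(1/\eps)\ge2$,
\begin{equation}\label{eq:lower}
r(\eps)\ge\frac{w}{M!}\Big(\frac{\mu}{\pi^2}\Big)^M\max\{0,\,L-c\log(\kappa L)\}^M .
\end{equation}
Moreover, for fixed $M$, $\kappa$, and $w$,
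\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\frac{r(\eps)}{\log^M(1/\eps)}=\frac{w}{M!}\Big(\frac{\mu}{\pi^2}\Big)^M .
\end{equation}
The limit is unchanged if only balanced truncations with the Gramians of Theorem~\ref{thm:tail} are admitted, with $2\sum_{i>r}\sigma_i\le\eps$ as their certificate.
\end{theorem}

Since $\mu\ge\log\kappa$, \eqref{eq:lower} matches \eqref{eq:order} up to a constant factor whenever $\eps\le(w\kappa)^{-c}$ with $c$ large enough.

We first prove a lower bound for arbitrary ROMs. Let $\cT$ be the closed absolutely convex hull of the transition matrices of all finite switching segments. It consists of contractions, contains $I$, and is closed under products.

\begin{lemma}\label{lem:hankel}
Suppose Assumption~\ref{as:diss} holds with $A_j=A_j^\T$ and $B_j=C_j^\T=B$ for all $j$. Put $G=\int_0^1\e^{tA_1}B\dd t$. If a ROM of order $r$ has error at most $\eps$, then
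\[
\lambda_{r+1}\Big(\sum_a\omega_a\Psi_aGG^\T\Psi_a^\T\Big)\le\eps
\]
for all finite families $\Psi_a\in\cT$ and all weights $\omega_a\ge0$ with sum one.
\end{lemma}

\begin{proof}
Let $q$ and $q'$ be finite segments that end in mode $1$, with transition matrices $\Phi_q$ and $\Phi_{q'}$. Consider the following experiment. We apply a constant input $v$ in mode $1$ for one time unit and then set the input to zero. We run $q$, followed by $q'$ in reverse order. Finally, we stay in mode $1$ for one time unit and integrate the output over this unit.

By symmetry, the full system returns $G^\T\Phi_{q'}^\T\Phi_qGv$. The ROM returns $O_{q'}W_qv$, where $W_qv\in\R^r$ is its state at the end of $q$. The matrix $O_{q'}$ does not depend on $q$, even with state transitions, because $q$ ends in mode $1$. The error bound gives
\[
\|G^\T\Phi_{q'}^\T\Phi_qG-O_{q'}W_q\|\le\eps .
\]
Suppose first that each $\Psi_a$ is a finite absolutely convex combination of such $\Phi_q$. Forming the same combinations of the $O_q$ and $W_q$, we get $\|G^\T\Psi_a^\T\Psi_bG-O_aW_b\|\le\eps$ for all $a,b$. The matrix with blocks $\sqrt{\omega_a\omega_b}\,G^\T\Psi_a^\T\Psi_bG$ is therefore within $\eps$ of a matrix of rank at most $r$. Its nonzero eigenvalues are those of the matrix in the statement.

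These combinations are dense in $\cT$, since an arbitrarily short stay in mode $1$ can be appended to any segment. The general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} The spectrum of $-F_j$ lies in $[1-s,\kappa-s]$. Put $\mu_s=\mu((1-s)/(\kappa-s))$. By \eqref{eq:zol}, condition \eqref{eq:filter} holds for large $\nu$ with $\theta^2=4\exp(-\pi^2\nu/\mu_s)$. Fix $s$ and $\nu$. By Theorem~\ref{thm:tail}, we have $2\sum_{i>r_D}\sigma_i\le\eps$ for some $D=(1+o(1))L/\log(1/\theta^2)$, uniformly over the class. Also $r_D=(1+o(1))w(\nu D)^M/M!$. Theorem~\ref{thm:bt} gives
\[
\limsup_{\eps\to0}\frac{r(\eps)}{L^M}\le\frac{w}{M!}\Big(\frac{\nu}{\pi^2\nu/\mu_s-\log4}\Big)^M .
\]
Now let $\nu\to\infty$ and $s\to0$.

\emph{Lower bound.} Let $N\ge1$ be an integer and $\rho=\exp(-\pi^2/\mu)$. For each $i\le N$, choose points $x_1,\dots,x_i\in[1,\kappa]$ that maximize $\prod_{a<b}|x_a-x_b|/(x_a+x_b)$. Maximality in the variable $x_a$ and \eqref{eq:zol} give
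\[
\prod_{b\ne a}\Big(\frac{x_a-x_b}{x_a+x_b}\Big)^2\ge\zeta_{i-1}\ge\rho^{i-1}.
\]
By Cauchy's determinant formula, the $a$th diagonal entry of the inverse of $[1/(x_a+x_b)]_{a,b}$ is $2x_a$ divided by this product. Taking the trace of the inverse, we see that this positive definite matrix has smallest eigenvalue at least $\rho^{i-1}/(2\kappa i)$.

The union of these $N$ point sets has $n_0\le N^2$ elements. Let $\Delta$ be the diagonal matrix of these elements and $\Omega$ their Cauchy matrix. By interlacing,
\[
\lambda_i(\Omega)\ge\rho^{i-1}/(2\kappa N),\qquad i=1,\dots,N .
\]
On $(\R^{n_0})^{\otimes M}\otimes\R^w$, let $A_j$ act as $-\Delta$ on the $j$th factor. Put $B_j=C_j^\T=B:=n_0^{-M/2}\mathbf 1^{\otimes M}\otimes I_w$, where $\mathbf 1$ is the vector of ones. The modes commute and $B$ has $w$ orthonormal columns, so the system belongs to the class. We have
\[
\cG:=\int_{\R_+^M}\Psi(\tau)BB^\T\Psi(\tau)^\T\dd\tau=(\Omega/n_0)^{\otimes M}\otimes I_w,\qquad\Psi(\tau):=\e^{\tau_1A_1+\dots+\tau_MA_M}.
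\]
There are at least $N^M/M!$ tuples of nonnegative integers with $a_1+\dots+a_M<N$. Each gives an eigenvalue $\prod_j(\lambda_{a_j+1}(\Omega)/n_0)$ of multiplicity $w$. Therefore
\begin{equation}\label{eq:many}
\text{at least $wN^M/M!$ eigenvalues of $\cG$ are at least }\rho^N(2\kappa N^3)^{-M}.
\end{equation}

Suppose a ROM of order $r$ has error at most $\eps$. We apply Lemma~\ref{lem:hankel} to Riemann sums for the average of $\Psi GG^\T\Psi^\T$ over $[0,L]^M$. Here $G=gB$, where $g=\int_0^1\e^{tA_1}\dd t\succeq I/(2\kappa)$ commutes with $\Psi$. The integral over the complement of the cube has norm at most $M\e^{-2L}\le M\eps$. Hence
\begin{equation}\label{eq:few}
\lambda_{r+1}(\cG)\le4\kappa^2\lambda_{r+1}(g\cG g)\le4\kappa^2(L^M+M)\,\eps .
\end{equation}
Take $N=\lfloor\mu\pi^{-2}(L-c\log(\kappa L))\rfloor$, and assume $N\ge1$. Note that $N\le\kappa L$. For $c$ large enough, the bound in \eqref{eq:few} is smaller than the one in \eqref{eq:many}, so $r\ge wN^M/M!$. Since $\mu\ge\log2$, a larger $c$ absorbs the rounding and makes \eqref{eq:lower} trivial when $N<1$. This proves \eqref{eq:lower}, and with it \eqref{eq:limit}.
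\end{proof}

In this example the factor $w$ comes from the inputs. The commutators alone also force linear growth, as we show in Appendix~\ref{app:siso}.

\begin{proposition}\label{prop:siso}
Let $r_1(\eps)$ be defined like $r(\eps)$, but only for systems in which $B_j=C_j^\T$ is a single column independent of $j$. Then
\[
\liminf_{\eps\to0}\frac{r_1(\eps)}{\log^M(1/\eps)}\ge\Big\lfloor\frac{w}{M+1}\Big\rfloor\frac1{M!}\Big(\frac{\mu}{\pi^2}\Big)^M .
\]
\end{proposition}

\section{Examples}\label{sec:ex}

We verify the assumptions analytically for three families. Let $S$ be the lower shift matrix and $e_i$ the coordinate vectors, so that $SS^\T-S^\T S=e_ne_n^\T-e_1e_1^\T$.

\subsection{Synthetic example}
The first benchmark of \cite{MU} has
\[
A_1=-I+\tfrac12S,\qquad A_2=-2I+\tfrac45S-\tfrac15S^\T,\qquad B_1=C_1^\T=e_n,\qquad B_2=C_2^\T=e_1 .
\]
The difference $A_2-A_1$ has full rank, but $K_{12}=\frac1{10}(e_1e_1^\T-e_ne_n^\T)$. After scaling, the system and its transpose satisfy both assumptions with $w=2$, and with $\kappa$ and $\xi$ independent of $n$. Error $\eps$ is therefore certified at order $O(\log^2(1/\eps))$ for all $n$. The commutator acts through the input channels, so Theorem~\ref{thm:lmi}(iii) applies as well.

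\subsection{Black--Scholes problem}
We write the Black--Scholes equation in the logarithm of the asset price, on a bounded interval with Dirichlet data as input. Centered differences on a uniform grid give
\[
A_j=\tfrac12v_j^2\,D_2+(\alpha_j-\tfrac12v_j^2)\,D_1-\alpha_jI .
\]
Here $v_j>0$ is the volatility, $\alpha_j\ge0$ is the interest rate, and $D_1,D_2$ are the first and second difference matrices. All modes lie in the span of $I$, $S$, and $S^\T$. Hence $\range R\subseteq\operatorname{span}\{e_1,e_n\}$.

The matrix $D_1$ is skew-symmetric and satisfies $|x^*D_1x|\le|x|\,(-x^*D_2x)^{1/2}$ for complex $x$. Together with the discrete Poincar\'e inequality, this gives dissipativity and sectoriality uniformly in $n$. We have $\kappa=O(n^2)$, and the input scaling is polynomial in $n$. Theorem~\ref{thm:order} yields a stable ROM of order $O((\log n\,\log(n/\eps))^M)$ for arbitrary switching of both parameters. In \cite{MU} the grid is uniform in the price itself, and we make no low-rank claim for that discretization.

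\subsection{Constant stencils on general domains}
Let the modes be constant finite difference stencils, restricted to a finite set of grid points in any space dimension. The row of $K_{ij}$ at a grid point vanishes whenever the stencils centered there stay inside the set. Thus $\rank R$ is at most $Mm$ plus the number of points in the boundary layer. For dissipative sectorial stencils, the reduced order is bounded by this number times the logarithmic factor in \eqref{eq:order}.

\section{Conclusions and perspectives}

For a strictly dissipative SLS, one ordered pass through the modes controls all switching signals, provided the commutators are treated as additional inputs. This leads to exact LMI Gramians and to a priori error bounds from ordinary Lyapunov equations. For sectorial modes with low-rank commutators, the resulting order is polylogarithmic in stiffness and accuracy. It is optimal in the worst case for small tolerances, with the exact leading constant for symmetric systems.

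The prefactors in Theorems~\ref{thm:lmi} and~\ref{thm:gal} contain powers of $\kappa$. They enter the order only through a logarithm, but they may make the certificate conservative at moderate accuracy. We have not tested this numerically. Two further questions remain open. The first is the exact constant for symmetric modes when $C_j\ne B_j^\T$ and the rank bound holds for the system and its transpose; Theorem~\ref{thm:tail} and the proof of Theorem~\ref{thm:sharp} determine it within a factor of two. The second is whether the polylogarithmic dependence on $\kappa$ survives when only iterated commutators of some higher order have low rank.

\begin{thebibliography}{99}
\bibitem{ABL} A.~A. Agrachev, Y.~Baryshnikov, and D.~Liberzon. On robust Lie-algebraic stability conditions for switched linear systems. \emph{Systems Control Lett.}, 61, 2012.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
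\bibitem{BB} P.~Benner and T.~Breiten. Low rank methods for a class of generalized Lyapunov equations and related issues. \emph{Numer. Math.}, 124, 2013.
\bibitem{CP} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem{Dat} R.~Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.}, 3, 1972.
\bibitem{GPAF} I.~V. Gosea, M.~Petreczky, A.~C. Antoulas, and C.~Fiter. Balanced truncation for linear switched systems. \emph{Adv. Comput. Math.}, 44, 2018.
\bibitem{JMPR} E.~Jarlebring, G.~Mele, D.~Palitta, and E.~Ringh. Krylov methods for low-rank commuting generalized Sylvester equations. \emph{Numer. Linear Algebra Appl.}, 25, 2018.
\bibitem{KMUV} M.~Kartmann, M.~Manucci, B.~Unger, and S.~Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
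\bibitem{KU} D.~Kressner and A.~Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. \emph{Linear Algebra Appl.}, 493, 2016.
\bibitem{MU} M.~Manucci and B.~Unger. Model reduction for switched linear systems via generalized Lyapunov equations. arXiv preprint, 2026.
\bibitem{NB} K.~S. Narendra and J.~Balakrishnan. A common Lyapunov function for stable LTI systems with commuting $A$-matrices. \emph{IEEE Trans. Automat. Control}, 39, 1994.
\bibitem{OF} T.~Ooba and Y.~Funahashi. Two conditions concerning common quadratic Lyapunov functions for linear systems. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{Pen} T.~Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.}, 40, 2000.
\bibitem{PWL} M.~Petreczky, R.~Wisniewski, and J.~Leth. Balanced truncation for linear switched systems. \emph{Nonlinear Anal. Hybrid Syst.}, 10, 2013.
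\bibitem{PGB} I.~Pontes Duff, S.~Grundel, and P.~Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406, 2018.
\bibitem{SU} P.~Schulze and B.~Unger. Model reduction for linear systems with low-rank switching. \emph{SIAM J. Control Optim.}, 56, 2018.
\end{thebibliography}

\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:point}
On the cube $[0,1/(i\kappa)]^i$, the homogeneous part of degree $k$ of $f$ has norm at most $\|G\||x|/k!$. For $D\ge1$, the Taylor polynomial $f_D$ of total degree less than $D$ thus differs from $f$ on the cube by at most $2\|G\||x|/D!$.

We expand $f_D$ in tensor products of Legendre polynomials, orthonormal for the uniform probability measure on the cube. In one variable, their squared values at an endpoint are $2k+1$, and $\sum_{k<D}(2k+1)=D^2$. By the Cauchy--Schwarz inequality, $|f_D(0)|$ is at most $D^i$ times the root mean square of $f_D$. Hence
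\[
|f(0)|=|f_D(0)|\le D^i\Big((i\kappa)^{i/2}\|f\|_{L_2(\R_+^i)}+\frac{2\|G\||x|}{D!}\Big).
\]
It remains to square this and to choose $D\le c\ell$ with $8D^{2i}/(D!)^2\le\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:siso}}\label{app:siso}
Put $k=\lfloor w/(M+1)\rfloor$. We may assume $k\ge1$. Fix a small $\delta\in(0,\frac12]$. In this proof $c$ may depend on $M,k,\kappa,\delta$, but not on $N$ or $\eps$, and $L=\log(1/\eps)$ is large.

\emph{The system.} Take the commuting example from the proof of Theorem~\ref{thm:sharp}, with $k$ inputs and with the interval $[1+2\delta,\kappa-2\delta]$. Denote its modes by $A_j^0$, its input matrix by $B^0$, and its Gram matrix by $\cG$. Then \eqref{eq:many} holds with $k$ in place of $w$ and with $\rho=\exp(-\pi^2/\mu_\delta)$, where $\mu_\delta=\mu((1+2\delta)/(\kappa-2\delta))$.

Let $H_2\in\R^{k\times k}$ have entries $\frac12$ next to the diagonal and zeros elsewhere, and let $H_j=0$ for $j\ne2$. With $a=(1+\kappa)/2$, define
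\[
A_j=\bar A_j+U_j,\qquad
\bar A_j=\begin{bmatrix}-aI_k&0\\0&A_j^0\end{bmatrix},\qquad
U_j=\delta\begin{bmatrix}H_j&(B^0)^\T\\B^0&0\end{bmatrix},
\]
and $B_j=C_j^\T=e_1$. Since $\|U_j\|\le2\delta$, the modes have their spectra in $[-\kappa,-1]$. The range of $U_j$ lies in $\cU:=\R^k\oplus\range B^0$. The $\bar A_j$ commute, and the lower block row of $\bar A_iU_j-\bar A_jU_i$ is $[\delta(A_i^0-A_j^0)B^0,\,0]$. Thus
\[
\range R\subseteq\R^k\oplus\Big(\range B^0+\sum_{j\ge2}\range\big((A_j^0-A_1^0)B^0\big)\Big).
\]
This space has dimension at most $(M+1)k\le w$, so \eqref{eq:class} holds.

\emph{Reaching $\cU$.} The vectors $(A_2-A_1)^le_1$, $0\le l<k$, form a basis of $\R^k\oplus\{0\}$ that does not depend on $N$. Moreover, $(A_1+aI)(v,0)=(0,\delta B^0v)$. As $B^0$ has orthonormal columns, each unit vector of $\cU$ is a polynomial in $A_1,A_2$ applied to $e_1$. The polynomial has degree at most $k$, and its coefficients have absolute sum at most $c$.

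Put $D=\lceil L^2\rceil$. By Markov's inequality and the Hahn--Banach theorem, there is a signed measure on $[0,1/\kappa]$ of total variation at most $2\kappa D^2$ that represents $f\mapsto f'(0)$ on polynomials of degree at most $D$. We apply it to $\e^{tA_j}$ and compare with the Taylor polynomial of degree $D$. This shows that $A_j$ lies within $4\kappa D^2/D!$ of $2\kappa D^2\cT$. With $G$ as in Lemma~\ref{lem:hankel}, we have $A_1G=(\e^{A_1}-I)e_1$, and hence
\[
e_1=-\sum_{l=0}^{D-1}\e^{lA_1}A_1G+\e^{DA_1}e_1 .
\]
Since $\cT$ is closed under products, every vector in the unit ball of $\cU$ lies within $L^c\e^{-L^2}$ of $L^c\,\cT G$.

\emph{Comparison with the commuting modes.} We use Duhamel's formula
\[
\e^{t\bar A_j}=\e^{tA_j}-\int_0^t\e^{\sigma A_j}U_j\e^{(t-\sigma)\bar A_j}\dd\sigma
\]
for $j=1,\dots,M$ in turn. Let $\tau\in[0,L]^M$ and $1\le i\le k$. The vector
\[
z(\tau,i):=\e^{\tau_1\bar A_1}\cdots\e^{\tau_M\bar A_M}(0,B^0e_i)
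\]
is then a mixture, of total weight at most $1+ML$, of transition matrices of the modes $A_j$ applied to vectors in the unit ball of $\cU$. It therefore lies within $\eps$ of $L^c\,\cT G$. Also $|z(\tau,i)|\le1$.

Suppose a ROM of order $r$ has error at most $\eps$. Apply Lemma~\ref{lem:hankel} to these approximations, using Riemann sums in $\tau$ and equal weights in $i$. It follows that the average of $zz^\T$ has $(r+1)$st eigenvalue at most $L^c\eps$. This average, multiplied by $kL^M$, is within $M\e^{-2L}$ of $0\oplus\cG$. Hence $\lambda_{r+1}(\cG)\le L^c\eps$.

Comparing with \eqref{eq:many} for a suitable $N=(1-o(1))\mu_\delta L/\pi^2$ gives $r\ge kN^M/M!$. Letting $\eps\to0$ and then $\delta\to0$ completes the proof. \qed

\end{document}
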